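\documentclass[11pt, a4paper]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\diam}{\operatorname{diam}}

\title{\textbf{Tight Bounds for Online Sorting and TSP\\ With Colliding Predictions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent In online sorting, and more generally in online metric TSP, $n$ items are written irrevocably into an array of $n$ cells so as to keep the total distance between neighbors small. When each item comes with a predicted cell, the algorithms of Bercea \textit{et al.} and of Olson are $O(\frac nr)$-consistent and $O(r)$-robust, the latter without knowing the optimal cost. Both require the predictions to form a permutation, and Olson asks whether the bounds survive collisions. We answer this by determining, up to a constant factor, every achievable dependence of the cost on the maximum displacement of arbitrary predictions. In particular, the same bounds survive displacements up to
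\[
\Theta\left(\frac nr+\frac{(n/r)^2}{\log(2r^2/n)}\right)
\]
and no further. If each prediction is within $D$ of the true rank, the optimal competitive ratio is $\Theta(\min\{D,\sqrt{D\log(2n/D)}\})$. Our algorithm is deterministic, works in every metric space, and does not know the optimal cost. The matching lower bounds hold for randomized algorithms on the line.
\end{abstract}

\section{Introduction}

Online sorting was introduced by Aamand \textit{et al.}~\cite{aamand} as a tool for studying online polygon packing, and has since become a subject of its own. Real numbers $x_1,\dots,x_n$ arrive one at a time, and each must be written permanently into an empty cell of an array $A$ of length $n$. The cost is $\sum_{i<n}d(A[i],A[i+1])$, where $d(x,y)=|x-y|$. Online metric TSP is the same problem with items from an arbitrary metric space. We write $c_{opt}$ for the optimal offline cost. Throughout, $[n]=\{1,\dots,n\}$ and logarithms are binary.

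\subsection{Related Work}

Without predictions, the optimal competitive ratio is $\Theta(\sqrt n)$, both on the line~\cite{aamand,abrahamsen} and in general metrics~\cite{bertram}. Smaller ratios are possible for stochastic inputs~\cite{hu,kalavas,hermansen}, with spare cells~\cite{apv}, or with recourse~\cite{recourse}. We use none of these relaxations.

Bercea \textit{et al.}~\cite{bercea} let each $x_t$ arrive with a predicted index $\hat i_t$, where the predictions form a permutation of $[n]$. Let $\hat c$ be the cost of following them. An algorithm is $\alpha$-\emph{consistent} if its cost never exceeds $\alpha\hat c$, and $r$-\emph{robust} if its cost never exceeds $r c_{opt}$. For $\sqrt n\le r\le n$, they obtain $O(\frac nr)$-consistency with $O(r)$-robustness when $c_{opt}$ is known, and they show that this trade-off is optimal.

Olson~\cite{olson} removes the need to know $c_{opt}$. His algorithm divides the array into blocks, sends each item to its predicted block, and runs a prediction-free algorithm in each block. This depends on every block receiving exactly as many items as it has cells, which a single collision can break. He leaves colliding predictions as an open problem.

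\subsection{Contributions}

We allow any predictions $\hat i_1,\dots,\hat i_n\in[n]$. They may no longer describe an array, so we compare the algorithm with all arrays at once. A \emph{placement} is a bijection $\pi:[n]\to[n]$ that puts $x_t$ in cell $\pi(t)$. Its cost is $c(\pi)$, and its \emph{error} is
\[
\eta(\pi)=\max_t|\hat i_t-\pi(t)|.
\]
For a sorted placement this is the maximum rank error, a measure also used in list labeling~\cite{mccauley}. If the predictions form a permutation, then following them is a placement of error $0$ and cost $\hat c$.

A \emph{profile} is a nondecreasing function $f:\{0,\dots,n\}\to[1,\infty)$. It specifies the ratio we want at each error. Define
\[
\varphi(k)=\max_{1\le\eta\le k}\frac{\eta}{f(\eta)},
\qquad
S(f)=\sum_{\substack{k\in\{1,2,4,\dots\},\ k\le n\\ \varphi(k)>1}}\varphi(k),
\]
and call $f$ \emph{feasible} if $S(f)\le f(0)$. Up to a constant factor, the feasible profiles are exactly the achievable ones.

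\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following hold for every $n$ and every profile $f$.
\begin{enumerate}[label=(\alph*)]
\item If $f$ is feasible, there is a deterministic algorithm for online metric TSP, knowing only $n$ and $f$ in advance, whose cost is at most $C f(\eta(\pi))\,c(\pi)$ for all inputs, predictions, and placements $\pi$.
\item If a randomized algorithm for online sorting has expected cost at most $f(\eta(\pi))\,c(\pi)$ for all inputs, predictions, and sorted placements $\pi$, then $Cf$ is feasible.
\end{enumerate}
\end{theorem}

The first consequence answers Olson's question.

\begin{corollary}\label{cor:robust}
Let $\sqrt n\le r\le n$, $\alpha=\frac nr$, and $D^*=\max\{\alpha,\ \alpha^2/\log(2n/\alpha^2)\}$. There is a deterministic algorithm for online metric TSP that does not know $c_{opt}$, is $O(r)$-robust for arbitrary predictions, and has cost
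\[
O\left(\frac nr\Big(1+\frac{\eta(\pi)}{D^*}\Big)c(\pi)\right)\quad\text{for every placement }\pi.
\]
Conversely, let $D\le n$. If a randomized sorting algorithm is $O(\frac nr)$-competitive whenever a sorted placement has error at most $D$, then $D=O(D^*)$.
\end{corollary}

The case $\eta(\pi)=0$ is the result of~\cite{olson}. More generally, suppose the predictions take $n-K$ distinct values. Ordering the items by prediction then gives error at most $K$, however ties are broken. So with up to $D^*$ collisions we stay within $O(\frac nr)$ of the best tie-breaking in hindsight. The corollary also covers $\Theta(n)$ collisions, provided they can be resolved by short moves.

\begin{corollary}\label{cor:known}
Suppose some optimal placement has error at most a given integer $D\in[n]$. For both problems, with or without randomization, the optimal competitive ratio is
\[
\Theta\left(\min\left\{D,\sqrt{D\log(2n/D)}\right\}\right).
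\]
\end{corollary}

If the predictions also form a permutation, Olson's algorithm with blocks of size $D$ has ratio $O(\sqrt D)$, because each block draws its items from a window of at most $3D$ cells of the optimal array. Collisions therefore cost a factor $\Omega(\sqrt{\log n})$ when $\log n\le D\le n^{0.99}$.

Several ingredients come from earlier work. Assigning short intervals of cells to groups of nearby items is from~\cite{aamand}, and its metric form with centers is from~\cite{bertram}. Scale doubling and linear probing are used for online sorting in~\cite{abrahamsen}, and hierarchies of overflow buffers are used for stochastic inputs in~\cite{hu,kalavas}. Opening a center only after enough nearby demand is familiar from online facility location~\cite{fotakis}. Our lower bound uses the tension, found in~\cite{aamand}, between paying now and leaving many empty cells next to filled ones. We sum it over scales in the spirit of~\cite{hu}. What is new is a way to move empty cells and adjust scales so that the error is paid for once, rather than once per level of the hierarchy, together with the matching characterization.

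\section{Online Sorting With Colliding Predictions}\label{sec:sorting}

We arrange blocks of the array in a forest. Each item is given a home node and climbs from there until some node places it. Higher nodes group items more coarsely, and empty cells climb along with the items. We write distances as $d(x,y)$ so that the argument can be reused in Section~\ref{sec:tsp}.

Fix a feasible profile $f$. Every array costs at most $n c_{opt}$, so we may assume $n\ge24$.

\subsection{Defining the Algorithm}

\paragraph{The forest.}
Let $N_0$ be the largest power of two not exceeding $n/24$. Let $a_0$ be the largest power of two not exceeding $\max\{1,\varphi(N_0)\}$. Feasibility gives $a_0\le f(0)$. Together with $\varphi(k)\le k/f(0)$, this gives $a_0^2\le N_0$. Put $k_0=N_0/a_0^2$. As long as $a_h>1$, define
\[
k_{h+1}=\lceil k_h/2\rceil,\qquad
a_{h+1}=\begin{cases}a_h/2&\text{if }k_h=1\text{ or }\varphi(N_h)<a_h,\\ a_h&\text{otherwise,}\end{cases}
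\qquad N_{h+1}=k_{h+1}a_{h+1}^2 .
\]
Let $H$ be the first index with $a_H=1$. The forest has $k_h$ nodes of height $h$, for $0\le h\le H$. A node of height $h+1$ has two children, or one if $k_h=1$. For a node $v$ of height $h$, write $a_v=a_h$.

Each node $v$ owns a block $B_v$ of $m_v$ consecutive cells. An internal node has $m_v=12a_v^2$, and the leaves share the other cells as evenly as possible. Since $N_{h+1}\le N_h/2$ and $24N_0\le n<48N_0$, every node has $12a_v^2\le m_v\le48a_v^2$. The blocks are laid out in postorder, so the blocks in the subtree of $v$ form an interval $I_v$ that ends with $B_v$.

\paragraph{Homes.}
For $z\in B_v$, let $b(z)$ be the first cell of $I_v$. Let $s_1\le\dots\le s_n$ be the values $b(1),\dots,b(n)$ in sorted order. We call these values \emph{starts}. We keep two auxiliary tables of $n$ cells, separate from $A$.
\begin{enumerate}
\item In the first table, item $t$ takes the first free cell at or after $\hat i_t$. If there is none, it takes the last free cell of the table. Call the chosen cell $q_t$.
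\item In the second table, it takes the first free cell at or after $s_{q_t}$. Call this cell $z_t$.
\end{enumerate}
The \emph{home} of item $t$ is the node whose block contains $z_t$. Its \emph{proxy} is an item among $x_1,\dots,x_t$ whose prediction is closest to $z_t$. Let $G_v$ be the set of proxies of the items homed so far in the subtree of $v$, and let $o_v$ be the first member of $G_v$.

\paragraph{Radii.}
Each node has a \emph{demand} $\sigma_v\in\{0\}\cup\{16^i:i\in\mathbb Z\}$, which starts at $0$ and never decreases. The \emph{radius} of a root is $\rho_v=\sigma_v$. The radius of a node with parent $w$ is $\rho_v=\max\{\sigma_v,\rho_w/16\}$. Once item $t$ has its home and proxy, we increase demands as little as possible to ensure that
\begin{itemize}
\item[(R1)] $a_v\sigma_v\ge\diam(G_v)$ for every node $v$, where $\diam(\emptyset)=0$;
\item[(R2)] $\sigma_v\ge d(x_t,o_v)$ for the root $v$ of the tree containing its home.
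\end{itemize}
A third rule appears below. An \emph{epoch} of $v$ is a maximal period in which $\rho_v$ is constant.

\paragraph{Boxes.}
Each node $v$ holds a \emph{stock} of disjoint \emph{boxes}. A box is a nonempty interval of at most $a_v$ empty cells of $A$. It is \emph{whole} if it has exactly $a_v$ cells, and \emph{worn} otherwise. Initially the stock is $B_v$, cut into whole boxes and at most one worn box.

For a non-root $v$, let $\beta_v$ be the number of cells it has handed to its parent, minus the number of items it has passed to its parent. Cells are handed over in two ways.
\begin{itemize}
\item If $v$ has not retired and is about to pass an item while $\beta_v=0$, it first hands over one whole box. If it has a worn box that is not leased (leases are defined below), it hands over one of those as well.
\item If $v$ has at most $4a_v$ whole boxes after placing or passing an item, it \emph{retires}: it ends its leases and hands over its entire stock.
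\end{itemize}
The parent $w$ cuts each received box longer than $a_w$ into a whole box and a remainder.

\paragraph{Placing an item.}
The item $x$ begins at its home and moves upward. A root writes $x$ into any cell of its stock. A non-root is \emph{open} if it has not retired and its radius is smaller than its parent's. A non-root that is not open passes $x$ to its parent.

An open node $v$ keeps a set of \emph{centers} and a list of \emph{misses}. At the end of each epoch, both are emptied and all leases end. The node treats $x$ as follows.
\begin{enumerate}
\item If no center is within $2\rho_v$ of $x$, at least $a_v$ misses are within $\rho_v$ of $x$, and $d(x,o_v)\le2a_v\rho_v$, then $x$ becomes a center.
\item If some center is now within $2\rho_v$ of $x$, then $x$ is written into the leftmost cell of the box \emph{leased} to that center. A center without a box first leases one, choosing an unleased worn box if possible and a whole box otherwise. The filled cell leaves the box, and the lease ends if no cell remains.
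\item Otherwise, $x$ is recorded as a miss and passed to the parent.
\end{enumerate}
After $x$ has been placed, we apply the last rule, using the radii that held during its climb.
\begin{itemize}
\item[(R3)] Each node $v$ that has just recorded the $4a_v^2$-th miss of its epoch sets $\sigma_v=16\rho_v$.
\end{itemize}

If $v$ has parent $w$, then $\sigma_v\le\rho_w$ at all times. Rule (R1) preserves this because $G_v\subseteq G_w$ and $a_v\ge a_w$. Rule (R3) preserves it because an open node has $\rho_v=\rho_w/16$. Hence
\begin{equation}\label{eq:radii}
\rho_v\in\{\rho_w,\ \rho_w/16\}.
\end{equation}

\subsection{Correctness}

Fix any placement $\pi$, and write $\eta=\eta(\pi)$ and $c=c(\pi)$. \emph{Cut} $y$ lies between cells $y$ and $y+1$, and an interval \emph{contains} the cut if it contains both cells. Let $\gamma(y)$ be the sum of $m_v$ over the nodes $v$ for which $I_v$ contains cut $y$. These nodes have distinct heights, so
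\[
\gamma(y)\le\Gamma:=48\sum_{h=0}^H a_h^2 .
\]
Let $J_t$ be the interval with endpoints $\pi(t)$ and $z_t$.

\begin{proposition}\label{prop:homes}
Every item receives a home, and the following hold.
\begin{enumerate}[label=(\alph*)]
\item At most $7\eta+2\gamma(y)$ of the intervals $J_t$ contain cut $y$.
\item All items homed at proper descendants of $v$ arrive before any item homed at $v$.
\item The placement $\pi$ puts the proxy of item $t$ within $\Delta:=\Gamma+11\eta$ cells of $z_t$.
\end{enumerate}
\end{proposition}

\begin{proof}
The cells $q_t$ form a permutation, so each start is used once. Since $b(z)\le z$, no suffix of the second table contains more starts than cells. If an item found no free cell, then it and all occupants of the maximal full suffix would have started in that suffix, which is impossible.

(a) We count crossings of cut $y$ along the route $\pi(t)\to\hat i_t\to q_t\to s_{q_t}\to z_t$. The first step contributes at most $2\eta$.

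For the second step, note that an interval $Q$ contains at most $|Q|+2\eta$ predictions. Consider the last item to cross the cut rightward. No item has yet moved leftward into a cell $\le y$, since such a move requires all later cells to be full. Let $Q$ be the maximal full interval ending at $y$ at this time. Its occupants and all rightward crossers have their predictions in $Q$, so there are at most $2\eta$ rightward crossers. At most $n-y+\eta$ predictions exceed $y$, so leftward crossers outnumber rightward crossers by at most $\eta$. The second step thus contributes at most $5\eta$.

The number of starts that are at most $y$ is
\[
y+|\{z>y:b(z)\le y\}|,
\]
which lies between $y$ and $y+\gamma(y)$. It follows that $q-\Gamma\le s_q\le q$ for every $q$, and that each of the last two steps contributes at most $\gamma(y)$.

(b) Suppose $z_t\in B_v$. Let $[y,z_t]$ be the maximal full interval of the second table ending at $z_t$, just after item $t$ is inserted. All its occupants started inside it. Suppose $y>b(z_t)$. A start $b(z)\in[y,z_t]$ must then come from a cell $z$ owned by a proper descendant of $v$, so $y\le z<z_t$. This gives at most $z_t-y$ starts for $z_t-y+1$ occupants, a contradiction. So all cells of $I_v$ before $z_t$ are already taken.

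(c) Either item $t$ started in $[z_t-\Gamma,z_t]$, or these $\Gamma+1$ cells are all taken. In the latter case at most $\Gamma$ of their occupants entered from the left. Either way, some item $t'\le t$ started in this interval, and so $|q_{t'}-z_t|\le\Gamma$.

Similarly, either $|\hat i_{t'}-q_{t'}|\le10\eta$, or $q_{t'}$ is an endpoint of a full interval of $10\eta+1$ cells in the first table. At most $10\eta$ occupants of that interval entered through its two ends. Either way, some prediction seen by time $t$ is within $10\eta$ of $q_{t'}$. The proxy's prediction is therefore within $\Gamma+10\eta$ of $z_t$, and its cell under $\pi$ is at most $\eta$ further away.
\end{proof}

\begin{proposition}\label{prop:stock}
A node always has the box or cell it needs, and a retired node receives nothing from its children. Moreover, in any period in which $\ell$ items reach a non-root $v$, only $O(a_v+\ell/a_v)$ different boxes appear in its stock.
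\end{proposition}

\begin{proof}
We use induction on height, and also prove that every non-root $v$ has these properties:
\begin{enumerate}[label=(\roman*)]
\item its stock, and each of its handovers, has no more worn boxes than whole boxes;
\item $0\le\beta_v\le m_v$ at all times;
\item once its last home item has been handled, $v$ is retired and $\beta_v=0$.
\end{enumerate}

Until it retires, $v$ has more than $4a_v$ whole boxes whenever an item reaches it, and it uses at most one for that item. So it never lacks a box.

Centers are more than $2\rho_v$ apart, and each has at least $a_v$ misses within distance $\rho_v$. An epoch has at most $4a_v^2$ misses, so there are at most $4a_v$ centers. Property (i) holds initially, and by induction it is preserved when boxes arrive and are cut. It is preserved when $v$ hands over a whole and a worn box together. If $v$ leases a whole box, or hands one over alone, then all its worn boxes are leased. It is left with at most $4a_v$ worn boxes and at least $4a_v$ whole ones. No other operation removes a whole box or adds a worn one, apart from retirement, which hands over the entire stock. This proves (i).

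Let $p_v$ be the number of home items of $v$ still to arrive. Counting cells and items shows that, whenever $v$ has dealt with everything sent to it,
\begin{equation}\label{eq:stock}
\text{number of cells in the stock of }v\;=\;p_v+\sum_{u\text{ child of }v}\beta_u-\beta_v .
\end{equation}
Before retirement, $0\le\beta_v<2a_v$. So until its first home item arrives, $v$ has at least $12a_v^2-2a_v\ge10a_v^2$ cells. By (i) it has at least $5a_v$ whole boxes, and it does not retire.

When its first home item arrives, all children of $v$ are retired with $\beta_u=0$ and send nothing further, by Proposition~\ref{prop:homes}(b) and (iii). From then on its stock has $p_v-\beta_v$ cells. So $v$ retires at the latest when $p_v=0$, and $\beta_v=p_v$ after retirement. This proves (ii) and (iii).

When an item reaches a root $v$, the same count shows that its stock has $1+p_v+\sum_u\beta_u\ge1$ cells.

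Finally, by \eqref{eq:stock} and (ii), a non-root $v$ holds $O(a_v^2)$ cells at any time. By (i) these form $O(a_v)$ boxes. An ordinary handover by a child adds at most four boxes, and that child passes at least $a_v$ items between two such handovers. The retirements of the children add $O(a_v)$ boxes in total. This gives the last statement.
\end{proof}

\subsection{Cost Analysis}

We first record what feasibility says about the forest.

\begin{proposition}\label{prop:forest}
We have $\sum_h a_h\le3f(0)$, and there is a height $j$ with
\[
\frac{\eta}{a_j}+\sum_{h>j}k_ha_h=O(f(\eta)).
\]
\end{proposition}

\begin{proof}
The heights at which $a_h$ is halved, together with $H$, contribute at most $2a_0\le2f(0)$ to $\sum_h a_h$. At every other height, $2\le a_h\le\varphi(N_h)$. The $N_h$ are distinct powers of two, so these heights contribute at most $S(f)\le f(0)$.

Next, $\varphi(N_h)<2a_h$ for every $h$. This holds for $h=0$. Since $\varphi$ is nondecreasing, it is preserved if $a_{h+1}=a_h$ or $\varphi(N_h)<a_h$. In the remaining case $k_h=1$, and $\varphi(N_{h+1})\le a_h^2/(4f(0))\le a_h/4$.

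Let $j$ be the largest height with $N_j\ge\eta/48$. It exists because $N_0>n/48$. If $\eta=0$, then $j=H$ and we are done. Otherwise put $\eta'=\min\{\eta,N_j\}\ge\eta/48$. Then $\eta'/f(\eta)\le\varphi(N_j)<2a_j$, so $\eta/a_j\le96f(\eta)$. If $j<H$, then $N_j\le8N_{j+1}<\eta$. The product $k_ha_h$ at least halves at each step, so $\sum_{h>j}k_ha_h\le k_ja_j=N_j/a_j\le\eta/a_j$.
\end{proof}

For an interval $Q$, let $\mu(Q)$ be the cost that $\pi$ pays across the cuts contained in $Q$. Two items that $\pi$ puts in $Q$ are at distance at most $\mu(Q)$. Let $I_v^+$ be $I_v$ extended by $\Delta$ cells on each side, within $[n]$, and define
\[
\lambda_v=\mu(I_v^+),\qquad e_t=\mu(J_t).
\]
By Proposition~\ref{prop:homes}(c), $\pi$ puts all of $G_v$ in $I_v^+$. Hence, for every item $t$ homed in the subtree of $v$,
\begin{equation}\label{eq:anchor}
\diam(G_v)\le\lambda_v\qquad\text{and}\qquad d(x_t,o_v)\le e_t+\lambda_v .
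\end{equation}

\begin{claim}\label{claim:lambda}
$\sum_v a_v\lambda_v=O(f(\eta)\,c)$.
\end{claim}

\begin{proof}
If $k_h>1$, the intervals $I_v$ of height $h$ are disjoint and each has at least $2^ha_0^2$ cells. So at every height $h$, a cut lies in at most $2+2\Delta/(2^ha_0^2)$ intervals $I_v^+$. Therefore
\[
\sum_v a_v\lambda_v\le\Big(2\sum_h a_h+\frac{4\Delta}{a_0}\Big)c .
\]
We have $\Gamma/a_0\le48\sum_h a_h$ and $\eta/a_0\le\eta/a_j$, so Proposition~\ref{prop:forest} completes the proof.
\end{proof}

Let $\bar\sigma_v$ and $\bar\rho_v$ be the final demand and radius of $v$, and put $\Phi=\sum_v a_v^2\bar\sigma_v$. We bound the cost in terms of $\Phi$, and then bound $\Phi$.

\begin{claim}\label{claim:cost}
The algorithm has cost $O(\Phi+\sum_v\lambda_v)$.
\end{claim}

\begin{proof}
The radius $\bar\rho_v$ is the maximum of $16^{-i}\bar\sigma_u$, where $u$ is the ancestor $i\ge0$ levels above $v$. A node $u$ has at most $2^i$ descendants $i$ levels below it, each with $a_v\le2^ia_u$. Thus $\sum_v a_v^2\bar\rho_v\le\Phi\sum_i(8/16)^i\le2\Phi$. The nonzero radii of a node in its different epochs are distinct powers of $16$, so
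\begin{equation}\label{eq:epochs}
\sum_v\ \sum_{\text{epochs of }v}a_v^2\rho_v=O(\Phi).
\end{equation}

Let $\rho(t)$ be the radius of the node that places item $t$, at that moment. Suppose $\rho(t)$ exceeds the radius of the item's home. By \eqref{eq:radii}, the item passed through a node $u$ of radius $\rho(t)/16$ whose parent had radius $\rho(t)$. Either $u$ was open and the item was a miss there, or $u$ was retired and is the item's home. So in all cases, $\rho(t)$ is at most $16$ times the radius of the home or of a node where the item was a miss. A node $u$ has $O(a_u^2)$ home items, and at most $4a_u^2$ misses per epoch. By \eqref{eq:epochs},
\begin{equation}\label{eq:items}
\sum_t\rho(t)=O(\Phi).
\end{equation}

Regard each placement by a root as a lease of one cell. Give a lease at $v$ the \emph{weight} $a_v\rho_v$. Consider an epoch in which a non-root $v$ places $p$ items. The times at which $v$ is open in this epoch form one period, since its parent's radius never decreases. At most $p+4a_v^2$ items reach $v$ in that period, and no box is leased twice. By Proposition~\ref{prop:stock}, there are $O(a_v+p/a_v)$ leases, of total weight $O(a_v^2\rho_v+p\rho_v)$. A lease at a root has weight $\rho(t)$. By \eqref{eq:epochs} and \eqref{eq:items}, all leases together have weight $O(\Phi)$.

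The leases partition the final array into intervals. Two items in the same lease at $v$ are within $4\rho_v$ of each other. So the cost within leases is $O(\Phi)$, by \eqref{eq:items}.

It remains to bound the cost between leases. A lease at $v$ lies in a single block $B_u$, with $u$ in the subtree of $v$. Cells of $B_u$ are used or handed over only after an item has reached $u$, so $o_u$ is already defined and belongs to $G_v$. By (R1), and by the placement rule or (R2), every item $x$ in the lease satisfies
\[
d(x,o_u)\le d(x,o_v)+d(o_v,o_u)\le(2\rho_v+2a_v\rho_v)+a_v\rho_v\le5a_v\rho_v .
\]
The cost between leases is therefore at most ten times their total weight, plus the sum of $d(o_u,o_{u'})$ over adjacent blocks $B_u,B_{u'}$. For adjacent blocks, $I_u^+$ and $I_{u'}^+$ intersect, so $d(o_u,o_{u'})\le\lambda_u+\lambda_{u'}$. The last sum is thus at most $2\sum_v\lambda_v$.
\end{proof}

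\begin{claim}\label{claim:phi}
$\Phi=O(f(\eta)\,c)$.
\end{claim}

\begin{proof}
Call $v$ \emph{heavy} if $a_v\bar\sigma_v>32\lambda_v$. By Claim~\ref{claim:lambda}, it suffices to bound the contribution of heavy nodes. We first find, for each heavy $v$, a set of $a_v^2$ items $t$ homed in its subtree such that
\begin{equation}\label{eq:witness}
e_t>\lambda_v\qquad\text{and}\qquad\bar\sigma_v\le32e_t/a_v .
\end{equation}
The final demand of $v$ was not set by (R1), since \eqref{eq:anchor} would then give $a_v\bar\sigma_v\le16\lambda_v$.

If it was set by (R2) for item $t$, then $a_v=1$ and $32\lambda_v<\bar\sigma_v\le16(e_t+\lambda_v)$. This one item satisfies \eqref{eq:witness}.

Otherwise it was set by (R3), at the end of an epoch of radius $\rho=\bar\sigma_v/16$. Put $\theta=a_v\rho$, so that $\theta>\lambda_v$. Consider the misses $t$ of this epoch with $e_t\le\theta$. Their positions $\mu([1,\pi(t)])$ along the path of $\pi$ lie in a real interval of length $3\theta$. They therefore split into $3a_v$ groups of diameter at most $\rho$. By \eqref{eq:anchor}, each is within $2\theta$ of $o_v$. Once a group has produced $a_v$ misses, any further member would be near a center or would become one. So at most $3a_v^2$ misses have $e_t\le\theta$. At least $a_v^2$ misses remain, and they satisfy \eqref{eq:witness}.

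Take $j$ from Proposition~\ref{prop:forest}. Since $e_t\le c$, heavy nodes of height greater than $j$ contribute at most $32c\sum_{h>j}k_ha_h=O(f(\eta)\,c)$.

Every other heavy node $v$ charges $\bar\sigma_v$ to each of its $a_v^2$ items. For a charged item $t$, let $h(t)\le j$ be the height of the highest node that charges it. Each of its charges is at most $32e_t/a_{h(t)}$. At most one comes from a root. The others are distinct powers of $16$, because the open nodes on one climb have distinct radii. So the total charge to $t$ is $O(e_t/a_{h(t)})$. Expanding $e_t$ as a sum over cuts, it now suffices to show that every cut $y$ satisfies
\begin{equation}\label{eq:load}
\sum_{\substack{t\text{ charged}\\ J_t\text{ contains }y}}\frac1{a_{h(t)}}=O(f(\eta)).
\end{equation}

Put $\Gamma_h=48\sum_{i>h}a_i^2$. We claim that at most $14\eta+4\Gamma_h$ terms of \eqref{eq:load} have $h(t)\ge h$. If no interval $I_w$ of height $h$ contains $y$, then $\gamma(y)\le\Gamma_h$, and Proposition~\ref{prop:homes}(a) gives the bound $7\eta+2\Gamma_h$. Otherwise let $I_w$ be the interval of height $h$ that contains $y$. An item with $h(t)\ge h$ cannot have $J_t\subseteq I_w$. If it did, its home would lie in the subtree of $w$, so its highest charging node $v$ would satisfy $J_t\subseteq I_w\subseteq I_v$, contradicting $e_t>\lambda_v$. So $J_t$ contains one of the two cuts bordering $I_w$. Neither lies in an interval of height $h$, so each is contained in at most $7\eta+2\Gamma_h$ intervals $J_t$. This proves the claim.

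Group the terms of \eqref{eq:load} by the value $a=a_{h(t)}$, and let $h_a$ be the least height with $a_h=a$. The values $a$ are powers of two that are at least $a_j$, and $i>h_a$ implies $a_i\le a$. So the sum is at most
\[
\sum_a\frac{14\eta+4\Gamma_{h_a}}{a}
\le\frac{28\eta}{a_j}+192\sum_i a_i^2\sum_{a\ge a_i}\frac1a
\le\frac{28\eta}{a_j}+384\sum_i a_i .
\]
This is $O(f(\eta))$ by Proposition~\ref{prop:forest}.
\end{proof}

Claims~\ref{claim:lambda}--\ref{claim:phi} bound the cost by $O(f(\eta(\pi))\,c(\pi))$. The algorithm does not depend on $\pi$, so this holds for all placements at once.

\subsection{A Matching Lower Bound}

\begin{claim}\label{claim:lower}
Let $f$ be any profile. Suppose a randomized sorting algorithm has expected cost at most $f(\eta(\pi))\,c_{opt}$ whenever $\pi$ is sorted and $x_t=\hat i_t\in[n]$ for all $t$. Then $1152f$ is feasible.
\end{claim}

\begin{proof}
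Let $n'$ be the largest power of two not exceeding $n$. We present each value in $[n]$ once, with itself as its prediction. The values above $n'$ come first. Then there is a phase for each $N=n',n'/2,\dots,2$. With $g=n'/N$, phase $N$ presents the $N/2$ odd multiples of $g$ in $[n']$ in an independent, uniformly random order. The value $n'$ comes last. The sorted placement has error $0$, so the expected cost is at most $f(0)n$.

Fix a phase with $\varphi(N)>1152$, and a time in that phase. Let $R$ be the number of adjacent pairs of cells of which exactly one is filled. We first show that
\begin{equation}\label{eq:exposed}
\mathbb E[R]\le12N/\varphi(N).
\end{equation}
Choose $\eta\in[2,N]$ with $\varphi(N)=\eta/f(\eta)$, and put $w=\lfloor\eta/2\rfloor g$. Then $\eta g/3\le w\le\eta g/2\le n'/2$. Consider two other ways to finish the input. The first rounds each unseen value to the nearest odd multiple of $w$ in $[n']$, and the second to the nearest even multiple of $w$ in $[n']$. Predictions are rounded along with the values.

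The unseen values are distinct multiples of $g$, and each moves by less than $2w\le\eta g$. So in either continuation, the number of values at most $y$ differs from $y$ by at most $\eta$, for every $0\le y\le n$. A sorted placement therefore has error at most $\eta$, and each continuation has expected cost at most $f(\eta)n$.

Run both continuations with the same random bits. In each of the $R$ pairs, the empty cell receives an odd multiple of $w$ in one run and an even multiple in the other. The two costs of this pair add up to at least $w$. Hence $w\,\mathbb E[R]\le2f(\eta)n$, and \eqref{eq:exposed} follows from $n\le2Ng$.

Now return to the original input, and consider the first $N/4$ steps of the phase. Let $U$ count the steps that place an item next to a filled cell. Such a step decreases $R$ by at most $2$, and every other step increases it by at least $1$. So $R\ge N/4-3U$ after these steps, and \eqref{eq:exposed} gives $\mathbb E[U]\ge N/16$.

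Put $\delta=g\varphi(N)/1152>g$. Call a step \emph{close} if its item is within $\delta$ of a placed value that has an empty neighboring cell. Given the past, the item is uniform among at least $N/4$ values spaced at least $2g$ apart. At most $\delta/g+1\le\varphi(N)/576$ of them are within $\delta$ of any one value. So a step is close with probability at most
\[
\frac{12N}{\varphi(N)}\cdot\frac{\varphi(N)}{576}\cdot\frac4N=\frac1{12}.
\]
In expectation, at least $N/16-N/48=N/24$ steps therefore create an adjacent pair of cost more than $\delta$. The phase has expected cost at least
\[
\frac{N\delta}{24}\ge\frac n{48}\cdot\frac{\varphi(N)}{1152}.
\]
Different steps create different pairs. Summing over the phases with $\varphi(N)>1152$ gives $S(1152f)\le48f(0)$, so $1152f$ is feasible.
\end{proof}

\section{Online Metric TSP With Colliding Predictions}\label{sec:tsp}

The algorithm of Section~\ref{sec:sorting} looks at items only through their predictions and pairwise distances. It therefore runs unchanged in any metric space, with polynomially many operations and distance queries.

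\subsection{Cost Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:homes}--\ref{prop:forest} and Claims~\ref{claim:lambda}--\ref{claim:phi} use only the metric axioms for $d$. In particular, the groups in Claim~\ref{claim:phi} are formed along the path of $\pi$, not by comparing items. This proves (a). Part (b) follows from Claim~\ref{claim:lower}, since multiplying a feasible profile by a constant greater than $1$ keeps it feasible.
\end{proof}

For the corollaries, note that $S(Kf)\le S(f)$ for $K\ge1$. So if $S(f)\le Kf(0)$, then $Kf$ is feasible.

\begin{proof}[Proof of Corollary~\ref{cor:known}]
For $1\le\tau\le n$, let $f(\eta)=\tau$ for $\eta\le D$ and $f(\eta)=n$ otherwise.

For the upper bound, take $\tau=\min\{D,\sqrt{D\log(2n/D)}\}$. We have $\varphi(k)\le\max\{1,\min\{k,D\}/\tau\}$. If $\tau=D$, then $S(f)=0$. Otherwise,
\[
S(f)\le\frac D\tau\big(2+\log(2n/D)\big)\le3\tau .
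\]
Theorem~\ref{thm:main}(a), applied to $3f$, gives ratio $O(\tau)$.

Conversely, suppose a sorting algorithm has ratio $\tau\le n$ under the promise. Every array costs at most $nc_{opt}$, so the algorithm satisfies the hypothesis of Claim~\ref{claim:lower} for $f$. If $D\le2304\tau$, we are done. Otherwise every power of two $k\in[D/2,n]$ has $\varphi(k)\ge D/(2\tau)>1152$. There are at least $\frac12\log(2n/D)$ such powers. Feasibility of $1152f$ then gives $D\log(2n/D)=O(\tau^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:robust}]
Put $\Lambda=\log(2n/\alpha^2)\ge1$ and $f(\eta)=\min\{r,\ \alpha(1+\eta/D^*)\}$. Then $f(0)=\alpha$, and
\[
\varphi(k)\le\max\left\{\frac kr,\ \frac{\min\{k,D^*\}}{\alpha}\right\}.
\]
The terms $k/r$ sum to at most $2\alpha$ over the powers of two $k\le n$. If $D^*=\alpha$, the second term never exceeds $1$, so $S(f)\le2\alpha$. Otherwise $D^*=\alpha^2/\Lambda$, and the second terms sum to at most
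\[
\frac{\alpha}{\Lambda}\big(2+\log(2n/D^*)\big)=\frac{\alpha}{\Lambda}(2+\Lambda+\log\Lambda)\le4\alpha .
\]
So $6f$ is feasible, and Theorem~\ref{thm:main}(a) gives the stated cost bound. Taking $\pi$ optimal and using $f\le r$ gives $O(r)$-robustness.

For the converse, Corollary~\ref{cor:known} shows that $D=O(\alpha)$ or $D\log(2n/D)=O(\alpha^2)$. In the second case $D=O(\alpha^2)$, so $\log(2n/D)\ge\max\{1,\Lambda-O(1)\}=\Omega(\Lambda)$. Hence $D=O(\alpha^2/\Lambda)$.
\end{proof}

\section{Closing Remarks}

We have removed the permutation assumption from learning-augmented online sorting and online metric TSP, and characterized how the cost can depend on the error. The known consistency and robustness bounds extend to colliding predictions up to an explicit displacement, and randomization does not raise this threshold.

Our error measure is a maximum, so one badly wrong prediction makes it large. It remains open to characterize the trade-off for measures that discount a few outliers, such as average displacement. Also, our threshold is tight in terms of displacement, but we have not shown it to be tight in terms of the number of collisions. Can as many as $(\frac nr)^2$ collisions be tolerated with no loss in consistency?

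\end{document}
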